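# Uniform Completeness for Finite Qualified Logic Programs, and Exact Completeness over Distributive Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qualified Logic Programming, due to Rodríguez-Artalejo and Romero-Díaz, attaches values from a lattice $\mathcal D$ to the answers of a logic program. Its resolution procedure $SLD(\mathcal D)$ is strongly complete: each solution of a goal is subsumed by some computed answer. We strengthen this theorem in two ways for finite programs.

Firstly, for each instance of a goal, finitely many computed answers subsume all solutions. Their proof trees come from one finite set, independent of $\mathcal D$, the attenuation values, the thresholds and the selection strategy. This holds for arbitrary monotone clause functions, provided that values can only decrease along recursion.

Secondly, we treat models closed under least upper bounds, which the original theorem leaves out. Every correct value is reached by joining finitely many $SLD(\mathcal D)$ answers if and only if meet and attenuation distribute over binary joins. At most $k$ answers suffice if and only if, in addition, $\mathcal D$ has breadth at most $k$. Over any qualification domain, either resolution with reductants is strongly complete for these models, or no effective procedure is sound and complete. On the way we prove the conjectured strong completeness of generalized annotated programs, for their ideal semantics.

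## 1 Introduction

Completeness results for logic programming with uncertainty go back to van Emden [VE86], whose clauses combine certainty values in $[0,1]$ by product and minimum. He showed that the value of a ground atom in a finite program is attained at a finite stage. Paulík [Pau96] proved that best answers are also attained in fuzzy resolution over $[0,1]$.

More general connectives and lattices led to weaker statements. In generalized annotated programs ($GAP$), Kifer and Subrahmanian [KS92] join the values of several proofs by means of *reductants*. They prove that a solvable query has some refutation, assuming that the least fixpoint is finitely reachable. Fuzzy and multi-adjoint logic programming [Voj01, MOV01] offer approximate completeness under continuity assumptions. In semiring-based programming [BMR01], the value of a goal is the sum over all its refutations. Damásio, Medina and Ojeda-Aciego [DMO07] give sufficient conditions for the fixpoint iteration to stabilize at each atom, with hypotheses such as finitely many ground rules per atom.

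Rodríguez-Artalejo and Romero-Díaz [RR08] introduced the scheme $QLP(\mathcal D)$ and proved $SLD(\mathcal D)$ resolution sound and strongly complete for open goals. They avoid reductants by not closing models under least upper bounds (*lubs*). Their theorem therefore does not say whether finitely many answers ever give the best value of an atom, nor whether joining answers gives the value assigned by the other frameworks. They also conjecture a strong completeness theorem for $GAP$. The later extension with constraints and proximity [CRR14] keeps this kind of semantics, and treats ground solutions one at a time.

We answer these questions as follows.

1. For finite programs whose recursion does not amplify values, including all finite $QLP(\mathcal D)$ programs, the quantifiers of strong completeness can be exchanged. Given an instance of the goal, one finite set of proof trees serves all solutions, domains, weights and strategies (Theorem 1). It can be found with finitely many classical provability tests (Theorem 6).
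2. If the clause functions also preserve binary lubs, finitely many answers give the exact value in the lub-closed semantics (Theorem 2). No reductants, continuity or completeness of the lattice are needed. We characterize the qualification domains for which this holds, and those for which $k$ answers suffice (Theorem 3).
3. Resolution with reductants is strongly complete for the ideal semantics of $GAP$ (Theorem 4). For the lub-closed semantics of finite $QLP(\mathcal D)$ programs, it is complete whenever any sound effective procedure is (Theorem 5).

The combinatorial tool is the embedding theorem of Higman and Kruskal [Hig52, Kru60]. Its use on values of monotone operations is not new. It is the subject of [Hig52], and Friedman applied it to real functions (see [BNP22]). When all clause functions are products in one commutative absorptive semiring, the finiteness in Theorem 1 already follows from Dickson's lemma, as in provenance analysis [DGNT19].

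Section 2 introduces the domains and Section 3 the programs and their semantics. Section 4 states the completeness theorems. Section 5 discusses how to compute the finite sets of proofs, and Section 6 concludes. The main proofs are in Appendix A.

## 2 Qualification Domains

All our lattices have extreme points $\bot\neq\top$, but they need not be complete. A *qualification domain* $\mathcal D=\langle D,\sqsubseteq,\bot,\top,\circ\rangle$ is a lattice with an associative, commutative and monotone operation $\circ$ such that
$$d\circ\top=d,\qquad d\circ\bot=\bot,\qquad d\circ(e_1\sqcap e_2)=(d\circ e_1)\sqcap(d\circ e_2).$$
It follows that $d\circ e\sqsubseteq d\sqcap e$. This is the definition of [CRR14]. In [RR08] domains must also be *strict*, meaning $d\circ e\sqsubset e$ for $d,e\notin\{\bot,\top\}$. Our theorems do not need strictness, and the domains of Example 1 have it.

We call $\mathcal D$ *distributive* if it satisfies both laws
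$$d\sqcap(e_1\sqcup e_2)=(d\sqcap e_1)\sqcup(d\sqcap e_2),\qquad d\circ(e_1\sqcup e_2)=(d\circ e_1)\sqcup(d\circ e_2).$$
A lattice has *breadth at most* $k\ge1$ if every finite nonempty set has a nonempty subset of at most $k$ elements with the same lub. The basic domains are chains: the Boolean values $\mathcal B$, the certainty values $\mathcal U=\langle[0,1],\le,0,1,\times\rangle$ and the weights $\mathcal W=\langle[0,\infty],\ge,\infty,0,+\rangle$.

**Proposition 1.** *A cartesian product of $k$ totally ordered qualification domains is a distributive qualification domain of breadth at most $k$.*

*Proof.* On a chain, monotone functions preserve binary lubs. Hence the axioms and both laws hold componentwise. The lub of a finite set is attained in each coordinate by one of its elements. ∎

**Example 1.** Each of the following constructions guarantees one of the two laws.

1. Given a lattice $L$, let $L^+$ be $L$ with a new top element $\top$. Make $\top$ the unit of $\circ$, and put $d\circ e=\bot$ for $d,e\in L$. For $d\in L$, the map $e\mapsto d\circ e$ sends $\top$ to $d$ and everything else to $\bot$, so it preserves $\sqcap$ and $\sqcup$. Thus $L^+$ is a strict domain satisfying the second law.

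2. Let $I$ be $[0,1]$ or its set of rational points. Let $\mathcal S$ be the square $I^2$ with a chain $\top=c^0\sqsupset c^1\sqsupset c^2\sqsupset\cdots$ placed above it. This is a distributive lattice. Define
$$g(y)=\tfrac{1+2y}{4},\qquad h(x,y)=\big(\min(\tfrac x2,g(y)),\ \min(\tfrac y2,g(x))\big),$$
and for $z,z'\in I^2$ put
$$c^m\circ c^n=c^{m+n},\qquad c^n\circ z=z\circ c^n=h^n(z),\qquad z\circ z'=(0,0).$$
The operation is commutative and monotone. It is associative because $h(0,0)=(0,0)$. Incomparable elements lie in $I^2$, where $h$ preserves $\sqcap$, so $\circ$ distributes over $\sqcap$. Strictness follows from $h(z)\le z/2$. ∎

## 3 Syntax and Semantics

### 3.1 Programs, Interpretations and Models

We use a countable signature with as many constructors and predicate symbols as needed. A *frame* $\mathcal F$ is a set of named definite clauses $C:H\leftarrow B_1,\dots,B_k$. A *weighting* of $\mathcal F$ consists of a lattice $D$ and a monotone *clause function* $\varphi_C:D^k\to D$ for each clause. A *program* $\mathcal P$ is a frame with a weighting.

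A $QLP(\mathcal D)$ program is one where $\varphi_C(\bar x)=d\circ\bigsqcap\{x_1,\dots,x_k\}$, for an *attenuation value* $d\ne\bot$ depending on $C$. Such a clause is written $H\xleftarrow{d}B_1,\dots,B_k$.

An *annotated atom* $A\sharp d$ consists of an atom, possibly with variables, and a value $d\in D$. Allowing $d=\bot$ does not affect the other annotations derivable from a $QLP(\mathcal D)$ program. We consider two rules.

- **(MP)** For a clause $C$ and a substitution $\eta$: from $B_i\eta\sharp d_i$ for $1\le i\le k$, infer $H\eta\sharp d$ for any $d\sqsubseteq\varphi_C(d_1,\dots,d_k)$.
- **(LUB)** For a nonempty $S\subseteq D$ that has a lub: from $A\sharp e$ for all $e\in S$, infer $A\sharp d$ for any $d\sqsubseteq\bigsqcup S$.

Let $\mathcal M_{\mathcal P}$ be the least set closed under (MP). Let $\mathcal M^{\rm fin}_{\mathcal P}$ be the least set closed also under (LUB) for finite $S$, and $\mathcal M^{\sqcup}_{\mathcal P}$ the least set closed under both rules in full. Each of the three is closed under substitutions, because its members all of whose instances are members form a set closed under the same rules.

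$\mathcal M_{\mathcal P}$ is the least open Herbrand model of [RR08]. $\mathcal M^{\rm fin}_{\mathcal P}$ is the open form of the general, or *ideal*, semantics of [KS92]. $\mathcal M^{\sqcup}_{\mathcal P}$ corresponds to the semantics that gives each atom a single value, as in [VE86], [MOV01] and the restricted semantics of [KS92].

### 3.2 Declarative Semantics

A *skeleton* is a finite tree $C(t_1,\dots,t_k)$, where $C$ names a clause with $k$ body atoms and the $t_i$ are skeletons. Its *predicate* is that of the head $H$ of $C$. It *proves* $A$ if, for some $\eta$, we have $H\eta=A$ and each $t_i$ proves $B_i\eta$. It then proves every instance of $A$. These notions depend only on the frame. A weighting gives the skeleton the *value*
$$v(C(t_1,\dots,t_k))=\varphi_C(v(t_1),\dots,v(t_k)).$$

**Proposition 2.** *$A\sharp d\in\mathcal M_{\mathcal P}$ iff $d\sqsubseteq v(t)$ for some skeleton $t$ that proves $A$.*

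*Proof.* By monotonicity, the annotated atoms satisfying the right-hand side are closed under (MP). The converse is an induction on $t$. ∎

**Definition 1.** A program is *non-amplifying* if $v(t)\sqsubseteq v(s)$ whenever $t$ proves some atom and $s$ is a subtree of $t$ with the same predicate as $t$.

It suffices that $\varphi_C(\bar x)\sqsubseteq x_i$ whenever the call from $H$ to $B_i$ lies on a cycle of the predicate dependency graph, since only such calls occur between $t$ and $s$. (Conditions of this kind appear in [Knu77, DMO07].) Thus every $QLP(\mathcal D)$ program is non-amplifying. So are programs that mix arbitrary t-norms, continuous or not, and that use averages or other monotone functions in their non-recursive clauses.

**Definition 2.** A *basis* for $A$ is a set $F$ of skeletons proving $A$ such that every skeleton $t$ proving $A$ has $v(t)\sqsubseteq v(s)$ for some $s\in F$. A program is *finitely based* if every atom has a finite basis.

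## 4 Goal Solving by SLD($\mathcal D$) Resolution

### 4.1 Goals and Solutions

A *goal* $G=(\bar A\mid U)$ consists of atoms $\bar A=A_1,\dots,A_n$ and an upward closed set $U\subseteq D^n$. The initial goals of [RR08], with thresholds $W_i\sqsupseteq\beta_i$, are the case $U=\{\rho:\rho_i\sqsupseteq\beta_i\text{ for all }i\}$.

**Definition 3.** A pair $(\theta,\rho)$ is a *solution* of $G$ if $\rho\in U$ and $A_i\theta\sharp\rho_i\in\mathcal M_{\mathcal P}$ for all $i$. It is a *lub-solution* if this holds with $\mathcal M^{\sqcup}_{\mathcal P}$ in place of $\mathcal M_{\mathcal P}$. We write $\sigma\preccurlyeq\theta$ if $\bar A\theta$ is an instance of $\bar A\sigma$. The pair $(\sigma,\mu)$ *subsumes* $(\theta,\rho)$ if $\sigma\preccurlyeq\theta$ and $\rho\sqsubseteq\mu$.

### 4.2 SLD($\mathcal D$) Resolution

A classical $SLD$ derivation from $\bar A$ builds $n$ partial skeletons, whose open leaves are the atoms still to be solved. The *bound* of a partial skeleton is its value with $\top$ at the open leaves. By monotonicity, bounds can only decrease along a derivation.

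**Definition 4.** An $SLD(\mathcal D)$ *step* for $G$ is a classical $SLD$ step after which the vector of bounds belongs to $U$. A *refutation* is a sequence of such steps that leaves no atom to solve. If it builds $\bar t=(t_1,\dots,t_n)$ and its unifiers compose to $\sigma$, its *computed answer* is $(\sigma,v(\bar t))$, where $v(\bar t)=(v(t_1),\dots,v(t_n))$.

For $QLP(\mathcal D)$ programs and threshold goals, this is the calculus of [RR08]. Indeed, let $\pi(u)$ be the product of the attenuation values from the root down to the clause node $u$, inclusive. The test made in [RR08] when $u$ is created in the $i$-th skeleton is $\pi(u)\sqsupseteq\beta_i$. Since $\circ$ distributes over $\sqcap$, the bound of that skeleton is $\bigsqcap_u\pi(u)$. So the same derivations are allowed, and the defining constraints of [RR08] evaluate to $v(\bar t)$.

**Proposition 3.** *For every program and goal, computed answers are solutions. Conversely, suppose that each $t_i$ proves $A_i\theta$ and that $v(\bar t)\in U$. Then, under any selection strategy, some refutation builds $\bar t$ and has a computed answer $(\sigma,v(\bar t))$ with $\sigma\preccurlyeq\theta$.*

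With Proposition 2, this recovers the soundness and strong completeness theorems of [RR08]. Our first main result makes the choice of refutations finite and uniform.

**Theorem 1 (Uniform Completeness).** *Let $\mathcal F$ be a finite frame. Each atom $A$ has a finite set $\mathsf B(A)$ of skeletons, depending only on $\mathcal F$ and $A$, with the following properties.*

1. *$\mathsf B(A)$ is a basis for $A$ under every non-amplifying weighting of $\mathcal F$, and it is the least set with this property.*
2. *Take any non-amplifying weighting, any goal $(\bar A\mid U)$, any substitution $\theta$ and any selection strategy. There are at most $\prod_i|\mathsf B(A_i\theta)|$ refutations, each building a tuple in $\prod_i\mathsf B(A_i\theta)$, such that every solution of the form $(\theta,\rho)$ is subsumed by one of their computed answers.*

A refutation has one step for each node that it builds. Hence the search depth needed for $\bar A\theta$ is bounded independently of the domain, the weights and the thresholds.

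Neither hypothesis can be omitted. Over $[0,1]$, a fact $p$ of value $\frac12$ and a clause $p\leftarrow p$ with function $(1+x)/2$ give the values $1-2^{-n}$, so $p$ has no finite basis (cf. [KS92]). Infinitely many facts can produce the same values. For infinite $QLP(\mathcal D)$ programs, the exact condition on attenuation values is as follows.

**Proposition 4.** *Let $V\subseteq D\setminus\{\bot\}$. All $QLP(\mathcal D)$ programs, finite or infinite, with attenuation values in $V$ are finitely based iff every sequence $d_0,d_1,\dots$ in $V$ has indices $i<j$ with $d_j\sqsubseteq d_i$.*

### 4.3 Lub-Solutions

We say that computed answers $(\sigma_1,\mu_1),\dots,(\sigma_r,\mu_r)$ of the unconstrained goal $(\bar A\mid D^n)$ *cover* $(\theta,\rho)$ if $r\ge1$, every $\sigma_j\preccurlyeq\theta$, and $\rho\sqsubseteq\mu_1\sqcup\dots\sqcup\mu_r$.

**Theorem 2 (Exact Completeness).** *Let $\mathcal P$ be finitely based, for instance finite and non-amplifying. Suppose that its clause functions preserve binary lubs in each argument. Then $\mathcal M^{\sqcup}_{\mathcal P}=\mathcal M^{\rm fin}_{\mathcal P}$, and the following hold for every goal $G=(\bar A\mid U)$ and every selection strategy.*

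1. *A pair $(\theta,\rho)$ with $\rho\in U$ is a lub-solution iff finitely many computed answers cover it. These answers can be chosen independently of $\rho$.*
2. *If $D$ has breadth at most $k$, then $k$ answers suffice.*
3. *If $D$ is a chain, every lub-solution is subsumed by a computed answer of $G$ itself.*

On a chain the hypothesis on lubs is automatic. Over $[0,1]$, therefore, every finite non-amplifying program attains its greatest correct values, whatever its monotone connectives.

**Theorem 3 (Characterization).** *Let $\mathcal D$ be a qualification domain and $k\ge 1$. Consider all lub-solutions of all goals for finite $QLP(\mathcal D)$ programs.*

1. *Each is covered by finitely many computed answers iff $\mathcal D$ is distributive.*
2. *Each is covered by at most $k$ computed answers iff $\mathcal D$ is distributive and has breadth at most $k$.*

**Example 2.** Consider the frame
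$$C_1:p(X)\leftarrow p(s(X)),\qquad C_2:p(X)\leftarrow p(s(s(X))),\qquad C_3:p(s(s(X)))\leftarrow.$$
The atom $p(0)$ has infinitely many proofs, and none of them repeats an atom. Still, $\mathsf B(p(0))=\{C_1(C_1(C_3)),\,C_2(C_3)\}$.

Over $\mathcal U\times\mathcal W$, give the clauses the attenuation values $(0.9,1)$, $(0.6,1)$ and $(1,1)$. The two skeletons have values $(0.81,3)$ and $(0.6,2)$, so the greatest value of $p(0)$ in $\mathcal M^{\sqcup}_{\mathcal P}$ is $(0.81,2)$. No single refutation reaches this threshold, which is why covers use the unconstrained goal. ∎

### 4.4 Resolution with Reductants

Over a non-distributive domain, lubs must be taken inside proofs. We recall how [KS92] does this.

A $GAP$ clause over an upper semilattice has the form $H\sharp\tau\leftarrow B_1\sharp\kappa_1,\dots,B_k\sharp\kappa_k$. Each $\kappa_i$ is a constant or an annotation variable, and $\tau$ is a term built from constants, annotation variables and monotone functions. Rule (MP) now infers $H\eta\sharp d$ from the premises $B_i\eta\sharp\kappa_i\nu$, for any valuation $\nu$ of the annotation variables and any $d\sqsubseteq\tau\nu$. The model $\mathcal M^{\rm fin}_{\mathcal P}$ is defined as before. A $QLP(\mathcal D)$ clause is the case where the $\kappa_i$ are distinct variables and $\tau=d\circ\bigsqcap_i\kappa_i$.

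A *query* consists of annotated atoms $A_i\sharp\kappa_i$ and a constraint $\Xi$ on annotation variables. An *ideal solution* is a pair $(\theta,\nu)$ such that $\nu$ satisfies $\Xi$ and every $A_i\theta\sharp\kappa_i\nu$ belongs to $\mathcal M^{\rm fin}_{\mathcal P}$.

Take $r\ge1$ variants of program clauses, renamed apart, with heads $H_j\sharp\tau_j$ such that the $H_j$ have a most general unifier $\xi$. Their *reductant* has head $H_1\xi\sharp(\tau_1\sqcup\dots\sqcup\tau_r)$. Its body consists of all their bodies, instantiated by $\xi$.

A step resolves the selected atom $A\sharp\kappa$ with a fresh variant of a reductant, and adds the constraint $\tau\sqsupseteq\kappa$, where $\tau$ is the reductant's head annotation. A derivation that ends with no atoms and a satisfiable constraint $\Xi'$ gives the computed answer $(\sigma,\Xi')$.

The conjecture in [RR08] is stated informally. We read it as the following analogue of their theorem, and the proof uses the technique that they anticipated.

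**Theorem 4 (Strong Completeness for $GAP$).** *For every $GAP$ program, every ideal solution $(\theta,\nu)$ of a query and every selection strategy, there is a computed answer $(\sigma,\Xi')$ such that $\sigma\preccurlyeq\theta$ and some valuation satisfying $\Xi'$ agrees with $\nu$ on the variables of the query.*

For lub-solutions, no effective procedure is complete over more domains than this one. We call a domain *computable* if its carrier is a decidable set and its operations are computable.

**Theorem 5 (Dichotomy).** *Every qualification domain $\mathcal D$ satisfies at least one of the following statements, and exactly one if it is computable.*

- *(a) $\mathcal M^{\sqcup}_{\mathcal P}=\mathcal M^{\rm fin}_{\mathcal P}$ for every finite $QLP(\mathcal D)$ program. Hence resolution with reductants is strongly complete for the lub-solutions of these programs.*
- *(b) There are a finite $QLP(\mathcal D)$ program $\mathcal Q$, a predicate $q$ and a value $s$ such that $\{e\in\mathbb N: q(e)\sharp s\in\mathcal M^{\sqcup}_{\mathcal Q}\}$ is $\Pi^0_2$-complete. Hence no effective procedure is sound and complete for the lub-solutions of $\mathcal Q$.*

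Distributive domains satisfy (a) by Theorems 1 and 2, and finite domains satisfy it trivially. The next example shows that neither distributive law implies (a) by itself.

**Example 3.**

1. Over $\mathcal S$, with $c=c^1$, take the clauses
$$p\xleftarrow{(1,0)},\qquad q\xleftarrow{(0,1)},\qquad p\xleftarrow{c}q,\qquad q\xleftarrow{c}p.$$
For $y\le\frac12$ we have $h(1,y)=(g(y),y/2)$. So $p\sharp(1,y)$ and the fact for $q$ give $q\sharp(g(y),1)$, and symmetrically. Since $g^n(0)$ increases to $\frac12$, we get $p\sharp(1,\frac12)\in\mathcal M^{\sqcup}_{\mathcal P}$.

   Now consider the atoms $p\sharp z$ with $z\sqsubseteq(1,y)$ and $q\sharp z$ with $z\sqsubseteq(y,1)$, for some $y<\frac12$. They form a set closed under (MP) and finite (LUB). Hence $p\sharp(1,\frac12)\notin\mathcal M^{\rm fin}_{\mathcal P}$.

2. Let $X=\mathbb Q[x]$, and let $L$ be the lattice of linear subspaces of $X\oplus X$. Put $K_n=\{(f,0):\deg f\le n\}$, $\Gamma=\{(f,xf):f\in X\}$ and $\Delta=\{(f,f):f\in X\}$. Over $L^+$, take facts $a,b,p,q,r$ with respective values $X\oplus0$, $0\oplus X$, $K_0$, $\Gamma$, $\Delta$, and the clauses
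$$q\xleftarrow{\top}p,\qquad r\xleftarrow{\top}q,b,\qquad p\xleftarrow{\top}r,a.$$
Let $N_n=(K_n+\Gamma)\cap(0\oplus X)=\{(0,xf):\deg f\le n\}$. Then
$$K_0+\big((N_n+\Delta)\cap(X\oplus0)\big)=K_{n+1}.$$
So $p$ receives every $K_n$, and $p\sharp(X\oplus0)\in\mathcal M^{\sqcup}_{\mathcal P}$.

   On the other hand, $N_n\subseteq K_{n+1}+\Delta$ and $(K_n+\Delta)\cap(X\oplus 0)=K_n$. By induction, every value of $p$, $q$ or $r$ in $\mathcal M^{\rm fin}_{\mathcal P}$ lies below some $K_n$, $K_n+\Gamma$ or $K_n+\Delta$, respectively. Hence $p\sharp(X\oplus0)\notin\mathcal M^{\rm fin}_{\mathcal P}$.

Both domains therefore satisfy (b). ∎

## 5 Towards an Implementation

The set $\mathsf B(A)$ is empty iff $A$ is unprovable, so it is not computable in general. Classical provability is the only obstacle. Call a finite frame a *refinement* of $\mathcal F$ if each of its clauses comes from a clause of $\mathcal F$ by renaming occurrences of predicate symbols, leaving all terms unchanged.

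**Theorem 6.** *Given a finite frame $\mathcal F$ and an atom $A$, the set $\mathsf B(A)$ can be computed using finitely many classical provability tests. Each test asks whether a refinement of $\mathcal F$ proves an atom with the same arguments as $A$.*

The algorithm keeps a set of skeletons, and repeatedly asks for a proof of $A$ that embeds none of them. This follows the method of Valk and Jantzen [VJ85], in the general form of [Gou09].

The tests are decidable for function-free frames. For ground $A$ they are also decidable in the class $\mathcal H_1$ of [NNS02], which allows constructors and infinite models and is closed under refinement. In these cases $\mathsf B(A)$ can be computed once, before any domain is chosen. Under a non-amplifying weighting, the maximal values of $A$ are then found by evaluating finitely many trees. Under the hypotheses of Theorem 2, their lub is the greatest value of $A$ in $\mathcal M^{\sqcup}_{\mathcal P}$.

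## 6 Conclusions and Future Work

For finite programs, $SLD(\mathcal D)$ resolution satisfies a stronger theorem than the one in [RR08]. Each instance of a goal needs only finitely many refutations, drawn from a set of proof trees determined by the underlying classical program. The axioms of attenuation can be replaced by monotonicity and non-amplification.

In comparison with [KS92] and [MOV01], finite $QLP(\mathcal D)$ programs over distributive domains need no reductants, no approximation and no reachability hypothesis. One answer suffices over $\mathcal U$ or $\mathcal W$, and two over $\mathcal U\times\mathcal W$. Theorems 1 and 2 also allow atoms with infinitely many ground rules, which the finite-dependency results of [DMO07] exclude.

Two questions remain. One is to describe algebraically the non-distributive domains satisfying Theorem 5(a). The other is to bound the size of $\mathsf B(A)$ for decidable classes such as $\mathcal H_1$.

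## A Appendix: Additional Proofs

### A.1 Proof of the Uniform Completeness Theorem

The first lemma is the classical lifting argument of [Sta90, RR08], with the skeletons recorded.

**Lemma 1 (Lifting).** *Let $\mathcal F$ be any frame.*

1. *If a classical refutation of $\bar A$ builds $\bar t$ and computes $\sigma$, then each $t_i$ proves $A_i\sigma$.*
2. *If each $t_i$ proves $A_i\theta$, then, however atoms are selected, some classical refutation builds $\bar t$ and computes $\sigma\preccurlyeq\theta$.*

*Proof.* (1) Use induction on the length. Let the first step resolve $A_l$ with the variant $H\leftarrow\bar B$ and unifier $\sigma_1$, and write $\sigma=\sigma_1\sigma'$. By the induction hypothesis, $t_i$ proves $A_i\sigma$ for $i\neq l$, and the children of $t_l$ prove the atoms of $\bar B\sigma$. So $t_l$ proves $H\sigma=A_l\sigma$.

(2) Let $\sigma$ be the substitution accumulated so far. We maintain a substitution $\gamma$ such that:

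- the partial skeletons are initial parts of the $t_i$;
- $\bar A\sigma\gamma=\bar A\theta$;
- for each pending atom $E$, the subtree of $\bar t$ at its leaf proves $E\gamma$.

Initially $\gamma=\theta$. Suppose that $E$ is selected and its subtree is $C(s_1,\dots,s_k)$. Take a fresh variant $H\leftarrow\bar B$ of $C$, and $\eta$ such that $H\eta=E\gamma$ and each $s_i$ proves $B_i\eta$. Let $\gamma'$ agree with $\eta$ on the variables of the variant and with $\gamma$ elsewhere.

Then $\gamma'$ unifies $E$ and $H$, so they have an idempotent most general unifier $\sigma_1$, and $\sigma_1\gamma'=\gamma'$. After the step with $\sigma_1$, the three conditions hold for $\gamma'$. Each step adds one node of $\bar t$, so the process ends in the required refutation. ∎

**Proof (of Proposition 3).** The final bounds of a refutation are $v(\bar t)$, so $v(\bar t)\in U$. Soundness now follows from Lemma 1(1) and Proposition 2. In the construction of Lemma 1(2), every vector of bounds lies above $v(\bar t)\in U$. Hence every step is an $SLD(\mathcal D)$ step. ∎

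A partial order $\le$ is a *well partial order* if every sequence $x_0,x_1,\dots$ has indices $i<j$ with $x_i\le x_j$. Every subset then has finitely many minimal elements, and each of its elements lies above one of them.

**Embedding Theorem** ([Hig52, Kru60]; see [BNP22, Section 4] for this form). *Take a ranked alphabet with finitely many symbols of positive arity, and a well partial order $\le$ on its constants. Let $\trianglelefteq$ be the least relation on ground terms such that:*

- *$a\trianglelefteq b$ for constants $a\le b$;*
- *$f(\bar s)\trianglelefteq f(\bar t)$ if $s_i\trianglelefteq t_i$ for all $i$;*
- *$s\trianglelefteq f(\bar t)$ if $s\trianglelefteq t_i$ for some $i$.*

*Then $\trianglelefteq$ is a well partial order.*

We apply this to the skeletons of a finite frame, with equality as the order on constants. Since the labels are clause names, an embedding can only skip from a node to a descendant with the same predicate. A similar ordering of grammar derivations is used in [LPSS19].

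**Lemma 2.** *In a finite non-amplifying program, let $s$ and $t$ be skeletons with the same predicate, and suppose that $t$ proves some atom. If $s\trianglelefteq t$, then $v(t)\sqsubseteq v(s)$, provided that $s$ also proves some atom.*

*Proof.* Use induction on $s=C(s_1,\dots,s_k)$. By the definition of $\trianglelefteq$, the tree $t$ has a subtree $t'=C(t_1,\dots,t_k)$ with $s_i\trianglelefteq t_i$ for all $i$. It has the same predicate as $t$, so $v(t)\sqsubseteq v(t')$.

Both $s_i$ and $t_i$ prove instances of the $i$-th body atom of $C$. The induction hypothesis therefore gives $v(t_i)\sqsubseteq v(s_i)$, and monotonicity of $\varphi_C$ gives $v(t')\sqsubseteq v(s)$. ∎

**Proof (of Theorem 1).** Let $\mathsf B(A)$ be the set of $\trianglelefteq$-minimal elements among the skeletons proving $A$. It is finite and depends only on $\mathcal F$ and $A$.

(1) Every skeleton proving $A$ embeds a member of $\mathsf B(A)$. By Lemma 2, $\mathsf B(A)$ is a basis under every non-amplifying weighting.

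To see that it is least, we may assume that it is nonempty. Let $D$ be the lattice of $\trianglelefteq$-upward closed sets of skeletons, ordered by inclusion. Writing ${\uparrow}$ for upward closure, put
$$\varphi_C(X_1,\dots,X_k)={\uparrow}\{C(x_1,\dots,x_k):x_i\in X_i\}.$$
This function is monotone and its value is contained in each $X_i$, so the weighting is non-amplifying. By induction, $v(t)={\uparrow}t$. Thus $v(t)\subseteq v(s)$ iff $s\trianglelefteq t$, and every basis for $A$ under this weighting contains $\mathsf B(A)$.

(2) For each $\bar t\in\prod_i\mathsf B(A_i\theta)$ with $v(\bar t)\in U$, choose a refutation by Proposition 3. Let $(\theta,\rho)$ be a solution. By Proposition 2 and part (1), there are $t_i\in\mathsf B(A_i\theta)$ with $\rho_i\sqsubseteq v(t_i)$. Then $v(\bar t)\in U$, and the answer of the refutation chosen for $\bar t$ subsumes $(\theta,\rho)$. ∎

**Proof (of Proposition 4).** Suppose that all these programs are finitely based. Given $d_0,d_1,\dots$ in $V$, consider the facts $p\xleftarrow{d_i}$. A finite basis for $p$ uses only indices below some $j$. Then $d_j\sqsubseteq d_i$ for some $i<j$.

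Conversely, the condition says that $\sqsupseteq$ is a well partial order on $V$. Apply the Embedding Theorem to terms with constants in $V$ and binary symbols $\circ$ and $\sqcap$. Both operations are monotone and lie below their arguments. By induction on the definition of $\trianglelefteq$, if $u\trianglelefteq u'$ then the value of $u'$ lies below that of $u$.

Every skeleton has the value of some such term. Choose a term for each skeleton proving $A$. The chosen terms have finitely many minimal elements, and one skeleton for each of these gives a finite basis. ∎

### A.2 Proofs of the Exact Completeness and Characterization Theorems

Under the hypotheses of Theorem 2, fix a finite basis $F(A)$ for each atom. For provable $A$, put $m(A)=\bigsqcup_{t\in F(A)}v(t)$. Every skeleton proving $A$ has value below $m(A)$.

**Lemma 3.** *Both $\mathcal M^{\rm fin}_{\mathcal P}$ and $\mathcal M^{\sqcup}_{\mathcal P}$ equal $\mathcal I=\{A\sharp d: A\text{ is provable and }d\sqsubseteq m(A)\}$.*

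*Proof.* Proposition 2 and one finite (LUB) step give $\mathcal I\subseteq\mathcal M^{\rm fin}_{\mathcal P}\subseteq\mathcal M^{\sqcup}_{\mathcal P}$. It remains to show that $\mathcal I$ is closed under both rules. Closure under (LUB) holds because a lub of values below $m(A)$ is below $m(A)$.

For (MP), let $B_i\eta\sharp d_i\in\mathcal I$ for all $i$. Every $\bar t$ in the finite nonempty set $T=\prod_iF(B_i\eta)$ gives a skeleton $C(\bar t)$ proving $H\eta$. Using preservation of lubs in one argument at a time,
$$\varphi_C(\bar d)\sqsubseteq\varphi_C\big(m(B_1\eta),\dots,m(B_k\eta)\big)=\bigsqcup_{\bar t\in T}v(C(\bar t))\sqsubseteq m(H\eta).\qquad∎$$

**Proof (of Theorem 2).** Lemma 3 gives the equality of the models. A covered pair with $\rho\in U$ is a lub-solution, by soundness, closure under substitutions and (LUB).

Conversely, let $(\theta,\rho)$ be a lub-solution. By Lemma 3, each $A_i\theta$ is provable and $\rho_i\sqsubseteq m(A_i\theta)$. Choose a number $r$ and skeletons $t_{i,1},\dots,t_{i,r}\in F(A_i\theta)$, allowing repetitions, such that
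$$m(A_i\theta)=v(t_{i,1})\sqcup\dots\sqcup v(t_{i,r})\qquad(1\le i\le n).$$
This choice does not involve $\rho$. If the breadth is at most $k$, we can take $r=k$.

For each $j$, apply Proposition 3 to $(t_{1,j},\dots,t_{n,j})$ and the unconstrained goal. The resulting $r$ answers cover $(\theta,\rho)$. On a chain we can take $r=1$. The single value vector then lies above $\rho\in U$, so Proposition 3 applies to $G$ itself. ∎

**Proof (of Theorem 3).** Finite $QLP(\mathcal D)$ programs are finitely based by Theorem 1. If $\mathcal D$ is distributive, their clause functions preserve binary lubs in each argument. Theorem 2 then gives both "if" directions.

Now suppose that finite covers always exist. The two distributive laws are trivial if one of $d,e_1,e_2$ is $\bot$. Otherwise consider the program
$$q\xleftarrow{e_1},\qquad q\xleftarrow{e_2},\qquad r\xleftarrow{d},\qquad p\xleftarrow{\top}q,r,\qquad p'\xleftarrow{d}q.$$
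Its model $\mathcal M^{\sqcup}_{\mathcal P}$ gives $p$ the value $d\sqcap(e_1\sqcup e_2)$ and $p'$ the value $d\circ(e_1\sqcup e_2)$. The only computed values are $d\sqcap e_i$ for $p$ and $d\circ e_i$ for $p'$. The covers thus give the inequality $\sqsubseteq$ in both laws, and monotonicity gives the reverse inequality.

Finally, suppose that $k$ answers always suffice. Let $S\subseteq D$ be finite and nonempty, with $S\ne\{\bot\}$. Take one fact $q\xleftarrow{e}$ for each $e\in S\setminus\{\bot\}$. A cover of the value $\bigsqcup S$ of $q$ gives at most $k$ elements of $S$ whose lub is $\bigsqcup S$. ∎

### A.3 Proof of Strong Completeness for GAP

Let $\mathcal J$ be the least set closed under (MP) for all reductants of $\mathcal P$.

**Lemma 4.** $\mathcal M^{\rm fin}_{\mathcal P}\subseteq\mathcal J$.

*Proof.* We claim that $A\sharp d\in\mathcal J$ iff there is a finite nonempty list of program clauses, with substitutions $\eta_j$ and valuations $\nu_j$, such that:

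- $H_j\eta_j=A$ for every $j$;
- all their instantiated body atoms belong to $\mathcal J$;
- $d\sqsubseteq\bigsqcup_j\tau_j\nu_j$.

An (MP) step with a reductant provides such a list. Conversely, given a list, rename its clauses apart and merge the $\eta_j$ into $\eta$ and the $\nu_j$ into $\nu$. The heads have an idempotent most general unifier $\xi$, and $\xi\eta=\eta$. So (MP) for their reductant, with $\eta$ and $\nu$, yields $A\sharp d$.

Lists of length one show that $\mathcal J$ is closed under (MP) for $\mathcal P$. Concatenating lists shows that it is closed under finite (LUB). ∎

**Proof (of Theorem 4).** By Lemma 4, each $A_i\theta\sharp\kappa_i\nu$ has a finite derivation by (MP) steps with reductants. Erasing annotations gives a skeleton $t_i$ that proves $A_i\theta$ in the frame of all reductants.

Let $\tau_u$ and $\nu_u$ be the head annotation and the valuation at node $u$. If $u$ is the root of $t_i$, then $\kappa_i\nu\sqsubseteq\tau_u\nu_u$. If $u'$ is the child of $u$ at a body atom annotated by $\kappa$, then $\kappa\nu_u\sqsubseteq\tau_{u'}\nu_{u'}$.

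Lemma 1(2) gives a classical refutation that follows the strategy, builds $\bar t$ and computes $\sigma\preccurlyeq\theta$. Each node uses its own fresh variant of a reductant. Hence $\nu$, restricted to the query, and the renamed valuations $\nu_u$ combine into one valuation. It satisfies $\Xi$, and by the inequalities above it satisfies every constraint added along the refutation. ∎

### A.4 Proof of the Dichotomy Theorem

**Lemma 5.** *Suppose that $u$ bounds every annotation that (MP) yields for the atom $A$ from premises in $\mathcal M^{\sqcup}_{\mathcal P}$. Then $u$ bounds every annotation of $A$ in $\mathcal M^{\sqcup}_{\mathcal P}$.*

*Proof.* Delete from $\mathcal M^{\sqcup}_{\mathcal P}$ all $A\sharp d$ with $d\not\sqsubseteq u$. The remaining set is closed under both rules, so nothing was deleted. ∎

We also use two standard facts. If $W_e$ is the $e$-th recursively enumerable (r.e.) subset of $\mathbb N$, then $\{e:W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete. Every r.e. relation on the ground terms of a finite signature is defined by a predicate of some finite definite program [AN78]. Numbers are represented by numerals.

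**Proof (of Theorem 5).** If $\mathcal D$ is computable, $\mathcal M^{\rm fin}_{\mathcal Q}$ is r.e. for every finite $QLP(\mathcal D)$ program $\mathcal Q$. So (a) excludes (b). It remains to prove (b) for an arbitrary domain in which (a) fails.

In that case, for some finite $\mathcal P$, the set $\mathcal M^{\rm fin}_{\mathcal P}$ is not closed under (LUB). So there are an atom $A$ and a nonempty set $S$ with lub $s$ such that $A\sharp d\in\mathcal M^{\rm fin}_{\mathcal P}$ for all $d\in S$, but $A\sharp s\notin\mathcal M^{\rm fin}_{\mathcal P}$. In particular, $s\neq\bot$.

*An effective chain below $s$.* Let $V$ consist of $s$ and the attenuation values of $\mathcal P$. An *expression* is a ground term built from constants $c_d$ and unary symbols $a_d$, for $d\in V$, and binary symbols $\mathit{meet}$ and $\mathit{join}$. Its value $[E]$ is obtained by reading these symbols as $d$, $x\mapsto d\circ x$, $\sqcap$ and $\sqcup$. Meets and joins of nonempty lists abbreviate nested binary ones.

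Let $\triangleright$ be the least relation between atoms and expressions such that:

- for a clause $H\xleftarrow{d}B_1,\dots,B_k$ of $\mathcal P$, if $B_i\eta\triangleright E_i$ for all $i$, then $H\eta\triangleright a_d(\mathit{meet}(E_1,\dots,E_k))$, this expression being $c_d$ when $k=0$;
- if $B\triangleright E$ and $B\triangleright E'$, then $B\triangleright\mathit{join}(E,E')$.

This relation is r.e. By induction on derivations in each direction, $B\sharp d\in\mathcal M^{\rm fin}_{\mathcal P}$ iff $d\sqsubseteq[E]$ for some $E$ with $B\triangleright E$.

Let $E_0,E_1,\dots$ be a computable enumeration of the nonempty set $\{E:A\triangleright E\}$. Put
$$F_n=\mathit{meet}(c_s,\mathit{join}(E_0,\dots,E_n)),\qquad s_n=[F_n].$$
The sequence $s_n$ is nondecreasing and bounded by $s$. Since $A\sharp s_n\in\mathcal M^{\rm fin}_{\mathcal P}$, we have $s_n\sqsubset s$. Every element of $S$ lies below some $s_n$. Therefore $\{s_n:n\in N\}$ has lub $s$ for every infinite $N\subseteq\mathbb N$.

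*The program.* The relation $\{(e,F_n):n\in W_e\}$ is r.e. Take a finite definite program that defines it by a predicate $r$. Guard the second argument of $r$ by a predicate recognizing expressions. Then, for any term $X$, the atom $r(e,X)$ is provable iff $X=F_n$ for some $n\in W_e$.

Give all these clauses attenuation $\top$. Form $\mathcal Q$ by adding the following clauses, for $d\in V$ and new predicates $\mathit{val}$ and $q$:
$$\begin{aligned}
&\mathit{val}(c_d)\xleftarrow{d}, &&\mathit{val}(a_d(X))\xleftarrow{d}\mathit{val}(X),\\
&\mathit{val}(\mathit{join}(X,Y))\xleftarrow{\top}\mathit{val}(X), &&\mathit{val}(\mathit{join}(X,Y))\xleftarrow{\top}\mathit{val}(Y),\\
&\mathit{val}(\mathit{meet}(X,Y))\xleftarrow{\top}\mathit{val}(X),\mathit{val}(Y),\qquad &&q(Z)\xleftarrow{\top}r(Z,X),\mathit{val}(X).
\end{aligned}$$
By induction on $E$, the greatest annotation of $\mathit{val}(E)$ in $\mathcal M^{\sqcup}_{\mathcal Q}$ is $[E]$. The rules derive this value, and Lemma 5 shows that it is an upper bound.

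If $W_e$ is infinite, $q(e)$ receives $s_n$ for infinitely many $n$, and hence receives $s$ by (LUB). If $W_e\subseteq\{0,\dots,m\}$, every (MP) step for $q(e)$ yields a value below $s_m$. By Lemma 5, $q(e)$ then does not receive $s$. Thus $q(e)\sharp s\in\mathcal M^{\sqcup}_{\mathcal Q}$ iff $W_e$ is infinite. ∎

### A.5 Proof of Theorem 6

Let $F$ be a finite set of skeletons, and let $T$ be the set of all their subtrees. Define the *state* of a skeleton $t$ as $\mathrm{st}(t)=\{s\in T:s\trianglelefteq t\}$. By the definition of $\trianglelefteq$, we have $\mathrm{st}(C(\bar t))=\delta_C(\mathrm{st}(t_1),\dots,\mathrm{st}(t_k))$, where
$$\delta_C(S_1,\dots,S_k)=S_1\cup\dots\cup S_k\cup\{C(\bar s)\in T:s_i\in S_i\text{ for all }i\}.$$

For each predicate $p$ and each $S\subseteq T\setminus F$, take a new predicate $p^S$. Write $B^S$ for the atom $B$ with its predicate so renamed. Let $\mathcal F_F$ consist of the clauses
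$$H^{S}\leftarrow B_1^{S_1},\dots,B_k^{S_k}$$
for all $C:H\leftarrow\bar B$ in $\mathcal F$ and all $S,S_1,\dots,S_k\subseteq T\setminus F$ with $S=\delta_C(S_1,\dots,S_k)$. This is a refinement of $\mathcal F$.

**Lemma 6.** *Let $S\subseteq T\setminus F$. Erasing superscripts maps the skeletons proving $B^S$ in $\mathcal F_F$ onto the skeletons of state $S$ proving $B$ in $\mathcal F$.*

*Proof.* By induction, an erased skeleton proves $B$ and has state $S$. Conversely, label each node of a skeleton of state $S$ with its own state. These states are subsets of $S$, so they avoid $F$, and all the required clauses belong to $\mathcal F_F$. ∎

**Proof (of Theorem 6).** Start with $F=\emptyset$. Test whether $\mathcal F_F$ proves $A^S$, for each $S\subseteq T\setminus F$. If some test succeeds, find a proof by exhaustive search, add its erased skeleton to $F$, and repeat. Otherwise stop.

By Lemma 6, each new skeleton proves $A$ and embeds no earlier one. The Embedding Theorem therefore forces termination. At that point, again by Lemma 6, every skeleton proving $A$ embeds a member of $F$. Hence the $\trianglelefteq$-minimal elements of $F$ are exactly $\mathsf B(A)$. ∎
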